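# The Exact Order of Convergence of the Ellipsoid Method on General Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical central-cut ellipsoid method is run, in exact arithmetic, on a convex function on $R^n$, $n\ge2$, starting from an ellipsoid which contains a minimizer. Measure the best error after $k$ steps relative to the variation of the function on that ellipsoid. The volume argument bounds it by about $r^k$, where $r\approx1-1/(2n^2)$. We show that its worst case is
$$\min\{1,\ 1/(n(r^{-k}-1))\},$$
up to absolute constants, for all $n$ and $k$. The error is therefore at most $2n/k$, and for $k\gg n^2$ it lies below the volume bound by a factor of order $n$.

For Lipschitz functions, a spherical initial ellipsoid and $n\ll k\ll n^2$, the leading constant is found as well. The bounds improve further if the minimum set contains a ball of positive dimension inside the initial ellipsoid.

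Keywords: Ellipsoid method, nondifferentiable optimization, worst-case analysis, trace norm.

## 1. Introduction

The ellipsoid method of Yudin and Nemirovskii [14] and Shor [12] replaces the polyhedra of Levin's method of centers of gravity [9] by ellipsoids. Every step multiplies the volume of the ellipsoid by
$$c_n=\frac n{n+1}\Big(\frac{n^2}{n^2-1}\Big)^{(n-1)/2}.$$
The convergence theory of the method rests on this fact, as does Khachiyan's application of it to linear programming [8].

Goffin [6, Theorem 2.5] derived a rate which holds for every convex function $f$ having a minimizer in the initial ellipsoid $E_0$:
$$\min_{j\le k}f(x^{(j)})-f^*\le 2^{-1/n}\,r^k\,\varepsilon^*(E_0),\qquad r=c_n^{1/n},\quad \varepsilon^*(E_0)=\max_{E_0}f-f^* .$$
He refined it under growth conditions on $f$, and for minimum sets of positive dimension. The bound asks for about $2n^2\log(1/\varepsilon)$ steps to reach relative accuracy $\varepsilon$, and promises almost nothing while $k\ll n^2$. To our knowledge it has remained the best general guarantee for this algorithm; it is the one quoted in [11] and in the recent survey [5].

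Later progress came from changing the algorithm. Vaidya [13], Jiang, Lee, Song and Wong [7], and Obozov and Gasnikov [10] store a list of cuts and need only a nearly linear number of subgradients in $n$; the method of [10] attains the optimal order in every dimension. Rodomanov and Nesterov [11], noting that the ellipsoid method makes no progress in the limit $n\to\infty$, combined it with the subgradient method. These works do not determine how fast the original algorithm converges. That question is answered here, up to absolute constants.

Section 2 shows that, under Goffin's hypotheses and with no change in the algorithm, the factor $r^k$ may be replaced by
$$\frac{2}{n\,(r^{-k}-1)} .$$
This quantity, truncated at 1, has the right order for all $n$ and $k$. For $\varepsilon$ below an absolute constant, the worst-case number of steps is thus
$$\Theta\Big(n^2\log\Big(1+\frac1{n\varepsilon}\Big)\Big).$$
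In particular, a fixed accuracy costs order $n$ steps, not order $n^2$. The asymptotic ratio $r$ is unchanged, and cannot be changed, so the methods of [7, 10, 13] remain faster at high accuracy.

The proof follows the *sum* of the semi-axes of an ellipsoid which survives the cuts, where the volume argument follows their product. It starts from a standard quadratic identity (compare [3, 12] and [11, Lemma 3.2]). The closest earlier argument is [11, Lemma 3.6], which compares the trace of the metric with its determinant. We use the trace of the square root of the metric, a potential familiar from adaptive gradient methods [4].

Section 3 treats the special classes of functions considered by Goffin. It also shows that on $\Lambda$-Lipschitz functions, starting from a ball of radius $R$, the worst error is asymptotic to $\Lambda Rn/(4k)$ when $n\ll k\ll n^2$.

Section 4 constructs the trajectories needed for the lower bounds.

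## 2. A sharp general theory

Throughout, $n\ge2$, and $f$ is a finite convex function on $R^n$ with minimum value $f^*$ and nonempty minimum set $S^*$. The Euclidean norm is $\|\cdot\|$, the unit ball is $B$, volume is $V[\cdot]$, and $\omega_n=V[B]$.

For an $n\times n$ matrix $M$, let $N(M)$ be the sum of its singular values. This is a norm, and $N(vw^T)=\|v\|\,\|w\|$. By the inequality of the means, $N(M)\ge n|\det M|^{1/n}$. Put
$$q=\sqrt{1-1/n^2},\qquad \kappa=\sqrt{\frac{n+1}{n-1}}-1,\qquad\text{so that}\quad q(1+\kappa)=\frac{n+1}n .$$

**The ellipsoid algorithm:** The ellipsoids are $E_k=\{x:\|A_k(x-x^{(k)})\|\le1\}$, with $A_k$ nonsingular.

*Step 1.* Take $x^{(0)}$ and $A_0$ with $E_0\cap S^*\ne\emptyset$, and let $k=0$.

*Step 2.* Take any $a^{(k)}\in\partial f(x^{(k)})$, and stop if it is zero.

*Step 3.* With $p_k=A_k^{-T}a^{(k)}/\|A_k^{-T}a^{(k)}\|$, put
$$x^{(k+1)}=x^{(k)}-\frac{A_k^{-1}p_k}{n+1},\qquad A_{k+1}=q(I+\kappa p_kp_k^T)A_k. \tag{1}$$
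Increase $k$ by one and return to Step 2.

These are the usual formulas for the smallest ellipsoid containing $E_k\cap H_k$, where $H_k=\{x:(a^{(k)},x-x^{(k)})\le0\}$. The method is affinely invariant, and $|\det A_k|=r^{-nk}|\det A_0|$. The expansion $\log(1/c_n)=\sum_{i\ge1}[2i(2i-1)n^{2i-1}]^{-1}$ and the definition of $q$ give
$$e^{-1/n^2}\le r\le e^{-1/(2n^2)},\qquad q\le e^{-1/(2n^2)}. \tag{2}$$

For $k\ge1$ define
$$e_k=\min_{0\le j<k}f(x^{(j)})-f^*,\qquad L_k=E_0\cap H_0\cap\dots\cap H_{k-1}.$$
If the algorithm stops within its first $k$ subgradients, then $e_k=0$. In proving upper bounds we may assume $e_k>0$. The subgradient inequality gives
$$\{x\in E_0:f(x)\le f^*+e_k\}\subset L_k. \tag{3}$$

The next two results hold for arbitrary nonzero vectors $a^{(j)}$.

**Lemma 2.1:** For $y\in R^n$ let
$$z_j(y)=A_j(x^{(j)}-y),\qquad u_j(y)=(p_j,z_j(y)),\qquad b_j(y)=1-\|z_j(y)\|^2 .$$
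Then
$$b_{j+1}=q^2b_j+\frac{2(n+1)}{n^2}\,u_j(1-u_j). \tag{4}$$
Moreover $0\le u_j\le1$ on $E_j\cap H_j$, and $L_{j+1}\subset E_j\cap H_j\subset E_{j+1}$.

**Proof:** By (1), $z_{j+1}=q(I+\kappa p_jp_j^T)(z_j-p_j/(n+1))$. Separating the component along $p_j$, we get
$$\|z_{j+1}\|^2=q^2(\|z_j\|^2-u_j^2)+\frac{((n+1)u_j-1)^2}{n^2},$$
which is (4). The other statements follow from $H_j=\{u_j\ge0\}$ and $E_j=\{b_j\ge0\}$. Q.E.D.

Containment requires only the sign of the last term in (4). Its size also matters: since $b_j\le1$, the cuts cannot pass far from a surviving point very often.

**Theorem 2.2:** If $y+MB\subset L_k$, then
$$N(A_kM)\le q^kN(A_0M)+2-q^k. \tag{5}$$
Consequently the singular values $\sigma_1,\dots,\sigma_n$ of $A_0M$ satisfy
$$n\,r^{-k}\Big(\prod_i\sigma_i\Big)^{1/n}\le q^k\sum_i\sigma_i+2-q^k. \tag{6}$$

**Proof:** Write $N_j=N(A_jM)$, $u_j=u_j(y)$, $b_j=b_j(y)$ and $w_j=\|M^TA_j^Tp_j\|$.

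Let $j<k$. On $y+MB$ the affine function $u_j(\cdot)$ takes all the values in $[u_j-w_j,u_j+w_j]$. By Lemma 2.1 this interval lies in $[0,1]$. Thus $u_j$ and $1-u_j$ are both at least $w_j$, and one of them is at least $1/2$. By (4),
$$b_{j+1}-q^2b_j\ge\frac{n+1}{n^2}\,w_j .$$

The triangle inequality for $N$ gives $N_{j+1}\le qN_j+q\kappa w_j$, and
$$q\kappa=\frac1n+1-q\le\frac1n+1-q^2=\frac{n+1}{n^2}.$$
Since $0\le b_j\le1$, it follows that
$$N_{j+1}-b_{j+1}\le qN_j-q^2b_j\le q(N_j-b_j)+1-q .$$
Hence $N_k-b_k\le q^k(N_0-b_0)+1-q^k$. As $b_0\ge0$ and $b_k\le1$, this gives (5). Inequality (6) follows from $N_k\ge n|\det A_kM|^{1/n}$. Q.E.D.

**Theorem 2.3:** If $E_0\cap S^*\neq\emptyset$, then for every $k\ge1$
$$e_k\le\delta_k\,\varepsilon^*(E_0),\qquad\text{where}\quad \delta_k=\frac{2-q^k}{n(r^{-k}-q^k)}\le\min\Big\{\frac{2}{n(r^{-k}-1)},\ \frac{(2-q^k)\,n}{k}\Big\}.$$
In particular, for $\varepsilon>0$, one has $e_k\le\varepsilon\,\varepsilon^*(E_0)$ as soon as $k\ge2n^2\log(1+2/(n\varepsilon))$.

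**Proof:** Since $x^{(0)}\in E_0$, the number $\delta=e_k/\varepsilon^*(E_0)$ lies in $(0,1]$. Convexity and (3) give
$$(1-\delta)(S^*\cap E_0)+\delta E_0\subset L_k. \tag{7}$$
So $L_k$ contains a translate of $\delta E_0$. Inequality (6), with every $\sigma_i=\delta$, says that $\delta\le\delta_k$.

By (2), $r^{-k}-q^k\ge2\sinh(k/(2n^2))\ge k/n^2$, and $r^{-k}-q^k\ge r^{-k}-1\ge e^{k/(2n^2)}-1$. The remaining statements follow. Q.E.D.

The same proof applies to a separation oracle. If a convex set lies in an initial ball of radius $R$ and contains a ball of radius $\rho$, then at most $2n^2\log(1+2R/(n\rho))$ centers are rejected before one falls in the set.

The following theorem shows that Theorem 2.3 has the right order everywhere.

**Theorem 2.4:** Let $W(n,k)$ be the supremum of $e_k/\varepsilon^*(E_0)$ over all convex $f$, all $E_0$ which meet $S^*$ and have $\varepsilon^*(E_0)>0$, and all choices of subgradients. Let
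$$\psi(n,k)=\min\Big\{1,\frac1{n(r^{-k}-1)}\Big\}.$$
There is an absolute constant $c\in(0,1)$ such that
$$c\,\psi(n,k)\le W(n,k)\le2\,\psi(n,k)\qquad\text{for all }n\ge2,\ k\ge1 .$$
For $0<\varepsilon<c$, the least $k$ with $W(n,k)\le\varepsilon$ is $\Theta(n^2\log(1+1/(n\varepsilon)))$.

**Proof:** The upper bound follows from Theorem 2.3 and $W\le1$.

Theorem 4.1 gives $W(n,k)\ge r^k/(2n+3)$ for all $n$ and $k$. Theorem 4.3 gives an integer $K_0$ and a number $\eta_0>0$ such that $W(n,k)\ge n/(5k)$ whenever $K_0n\le k\le\eta_0n^2$. There are four cases.

i) If $K_0n\le k\le\eta_0n^2$, then $\psi\le2n/k$ by (2), so $W\ge\psi/10$.

ii) If $k>\eta_0n^2$, then $\psi\le r^k/(n(1-e^{-\eta_0/2}))$, so $W\ge(1-e^{-\eta_0/2})\psi/4$.

iii) If $k<K_0n\le\eta_0n^2$, then $W(n,k)\ge W(n,K_0n)\ge1/(5K_0)$.

iv) Only finitely many pairs $(n,k)$ remain, and $W>0$ for each of them.

This proves the lower bound. If now $W(n,k)\le\varepsilon<c$, then $r^{-k}-1\ge c/(n\varepsilon)$. By (2) and concavity,
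$$k\ge n^2\log(1+c/(n\varepsilon))\ge c\,n^2\log(1+1/(n\varepsilon)).$$
Theorem 2.3 gives the matching upper bound. Q.E.D.

As $n\to\infty$, the upper and lower bounds used here differ by a factor $4+o(1)$, both for $n\ll k\ll n^2$ and for $k\gg n^2$. We do not determine the leading constant of $W$. For Lipschitz functions and the first of these ranges, see Theorem 3.4.

Goffin's estimates all come from the inequality $V[L_{k+1}]\le\frac12V[E_k]$, which underlies [6, Theorem 2.4]. For large $k$ this inequality loses a factor of order $\sqrt n$ per dimension.

**Theorem 2.5:** If $k\ge2n^2\log n$, then $V[L_k]\le(3/\sqrt n)^n\,V[E_k]$.

**Proof:** Assume that $L_k$ has interior points, and let $J$ be its inscribed ellipsoid of largest volume. Since $J\subset E_0$, the numbers $\sigma_i$ associated with $J$ are at most 1. Also $q^k\le1/n$. Hence (6) gives $n(V[J]/V[E_k])^{1/n}\le3$.

Ball [1] proved that simplices have the largest volume ratio among convex bodies, that is,
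$$\frac{V[L_k]}{V[J]}\le\frac{n^{n/2}(n+1)^{(n+1)/2}}{n!\,\omega_n}.$$
It remains to check that $(n+1)^{(n+1)/2}\le n!\,\omega_n$. This holds for $n=1,2$. In passing from $n-2$ to $n\ge3$, the right side is multiplied by $2\pi(n-1)$, and the left side by at most $e(n+1)\le2\pi(n-1)$. Q.E.D.

The order $1/\sqrt n$ is best possible, by Theorem 4.1.

The factor $n$ in the bound $2n/k$ is due to the short steps of the method. If the number of steps is fixed in advance, changing one parameter gives the dimension-free rate of the subgradient method, without the additional half-space carried by the method of [11].

**Corollary 2.6:** Fix $k\ge4$, and replace $n$ by $\nu=\sqrt k$ in (1) and in the definitions of $q$ and $\kappa$. If $E_0\cap S^*\ne\emptyset$, the resulting method satisfies $e_k\le3\,\varepsilon^*(E_0)/\sqrt k$.

**Proof:** The proofs of Lemma 2.1 and of (5) do not use that the parameter equals the dimension. Now $|\det A_k|=q^{nk}(1+\kappa)^k|\det A_0|$, so (5) and (7) give
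$$n\delta\big((1+\kappa)^{k/n}-1\big)\le2q^{-k}-1 .$$
The left side is at least $\delta k\log(1+\kappa)\ge\delta k/\nu$. On the right, $q^{-k}=(1-1/k)^{-k/2}\le16/9$. Q.E.D.

## 3. A sharper specific theory

We return to the classical method, with $E_0\cap S^*\neq\emptyset$. Let $D$ be the diameter of $E_0$, and $d(x)$ the distance from $x$ to $S^*$.

**Definition 3.1** (Goffin [6])**:** Let $\gamma$ be continuous and strictly increasing on $[0,\infty)$, with $\gamma(0)=0$. Call $f$ $\gamma$-Lipschitz if $f(x)-f^*\le\gamma(d(x))$ for all $x$.

The next result replaces the factor $2^{-1/n}r^k$ of [6, Theorem 3.5] by $\delta_k$.

**Theorem 3.2:** If $f$ is $\gamma$-Lipschitz, then $e_k\le\gamma(\delta_kD)$. In particular, if $\gamma(d)=\Lambda d^\alpha$, then
$$e_k\le\Lambda D^\alpha\min\Big\{\frac{2n}k,\ \frac2{n(r^{-k}-1)}\Big\}^\alpha .$$

**Proof:** Since $e_k\le\gamma(D)$, the number $\delta=\gamma^{-1}(e_k)/D$ lies in $(0,1]$. Every point of the left side of (7) lies in $E_0$ and within distance $\delta D$ of $S^*$. Thus (7) holds for this $\delta$ too, and $\delta\le\delta_k$ as before. Q.E.D.

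A large minimum set allows unequal semi-axes in (6).

**Theorem 3.3:** Suppose that $S^*\cap E_0$ contains an $s$-dimensional ball of radius $\rho>0$ for the norm $\|A_0\cdot\|$, where $1\le s\le n-1$. Let
$$\eta_k=\rho\Big[c_n^k\Big(q^k+\frac2{n\rho}\Big)^n\Big]^{1/(n-s)} .$$
If $\eta_k<\rho$, then $e_k\le\eta_k\,\varepsilon^*(E_0)$, and also $e_k\le\gamma(\eta_kD)$ when $f$ is $\gamma$-Lipschitz. If $4n/\rho<k\le n^2$, then
$$\eta_k\le\rho\exp\Big(-\frac{k-4n/\rho}{n(n-s)}\Big)<\rho .$$

**Proof:** Let $\delta$ be $e_k/\varepsilon^*(E_0)$ or $\gamma^{-1}(e_k)/D$, so that (7) holds. Change coordinates so that $E_0=B$. The given ball is then $y+\rho\Pi B$, where $\Pi$ is an orthogonal projection of rank $s$ and $\rho\le1$. By (7),
$$(1-\delta)y+\big((1-\delta)\rho\Pi+\delta I\big)B\subset L_k .$$
Since $(1-\delta)\rho+\delta\ge\rho$, the set $L_k$ contains an ellipsoid with $s$ semi-axes equal to $\rho$ and $n-s$ equal to $\delta'=\min(\delta,\rho)$. By (6),
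$$n\,r^{-k}\rho\,(\delta'/\rho)^{(n-s)/n}\le q^kn\rho+2 .$$
This says that $\delta'\le\eta_k$. If $\eta_k<\rho$, then $\delta=\delta'$, and the first assertion follows.

If $k\le n^2$, then $q^{-k}\le16/9<2$. By (2), the bracket defining $\eta_k$ is then at most $c_n^kq^{kn}(1+4/(n\rho))^n\le e^{-k/n+4/\rho}$. Q.E.D.

Comparing volumes for the same ellipsoid would give $\rho^{-n}$ in place of $(q^k+2/(n\rho))^n$, and no information before about $2ns\log(1/\rho)$ steps. In Theorem 3.3 geometric decay begins after $4n/\rho$ steps. Up to step $n^2$, its exponent is about twice that of the ratio $c_n^{1/(n-s)}$ in [6, Theorem 3.6].

For Lipschitz functions the initial phase can be described exactly. The proof moves the comparison point $y$ toward the iterates, a device used by Zamani and Glineur [15] for the subgradient method.

**Theorem 3.4:** Let $W_{\rm Lip}(n,k)$ be the supremum of $e_k/(\Lambda R)$ over all convex $f$ which are $\Lambda$-Lipschitz on $R^n$, all balls $E_0$ of radius $R$ meeting $S^*$, and all choices of subgradients. If $k/n\to\infty$ and $k/n^2\to0$, then
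$$W_{\rm Lip}(n,k)=(1+o(1))\,\frac n{4k}.$$

**Proof:** For the lower bound, take the example of Theorem 4.3 and rescale the coordinates so that $E_0$ is a unit ball. Its semi-axes are at most 1, so the Lipschitz constant does not increase.

For the upper bound, let $\Lambda=R=1$, $A_0=I$, $f^*=0$ and $h=n/k$. Then $h\to0$, $nh\to\infty$ and $q^k\to1$. Suppose that $e_k\ge(\frac14+\vartheta)h$ along a sequence of instances, with $\vartheta>0$ fixed. Fix $\eta\in(0,\frac14)$ so small that
$$\eta+\frac1{4(1-\eta)}<\frac14+\frac\vartheta2,\qquad \vartheta\log\frac1\eta>3. \tag{8}$$
We have $\|A_j^{-1}\|\le q^{-j}$ and $\|a^{(j)}\|\le1$. So, for $j<k$ and $f(y)\le e_k$,
$$u_j(y)\ge q^k\big(f(x^{(j)})-f(y)\big)\ge0. \tag{9}$$

Take $x^*\in S^*\cap E_0$, and put $y_0=(1-\eta h)x^*+\eta h\,x^{(0)}$ and $T_0=k$. Call step $j$ *far* if $u_j(y_j)>\eta$, and *near* otherwise. Put $T_{j+1}=T_j$ at a far step and $T_{j+1}=T_j-1$ at a near step. In both cases put
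$$y_{j+1}=x^{(j)}+\sqrt{T_{j+1}/T_j}\,\big(y_j-x^{(j)}\big).$$
Stop at the first index $J$ such that $T_J=\lceil\eta k\rceil$ or $J=k$. Define
$$v_j=u_j(y_{j+1})=\sqrt{T_{j+1}/T_j}\;u_j(y_j),\qquad Z_j=\frac{n\|z_j(y_j)\|^2}{4T_j}.$$
Let $\Delta_j=v_j/(2T_{j+1})$ at near steps, and $\Delta_j=0$ at far steps.

We claim that, far enough along the sequence,
$$y_j\in E_j\quad\text{and}\quad f(y_j)\le\Big(\frac14+\frac\vartheta2\Big)h\qquad\text{for all }j\le J. \tag{10}$$
This holds for $j=0$, since $f(y_0)\le\eta h$. Assume it up to some $j<J$. By (9), $y_{j+1}\in E_j\cap H_j\subset E_{j+1}$. Identity (4) at $y_{j+1}$ gives
$$Z_{j+1}\le Z_j+\frac1{4nT_{j+1}}-\frac{v_j(1-v_j)}{2T_{j+1}}\le Z_j+\frac1{4n\eta k}-(1-\eta)\Delta_j .$$
Summing, and using $Z_0\le h/4$ and $Z_{j+1}\ge0$, we obtain
$$(1-\eta)\sum_{i\le j}\Delta_i\le\frac h4+\frac1{4n\eta}=\Big(\frac14+o(1)\Big)h. \tag{11}$$
Convexity and (9) give
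$$f(y_{j+1})-f(y_j)\le q^{-k}\big(\sqrt{T_j/T_{j+1}}-1\big)v_j\le q^{-k}\Delta_j .$$
Hence $f(y_{j+1})\le\big(\eta+\frac1{4(1-\eta)}+o(1)\big)h$, uniformly in $j$. By (8), this proves (10).

Next we count the far steps. Write $b_j=b_j(y_j)$, so that $b_0\ge\eta h$. Moving a point toward $x^{(j)}$ does not decrease $b_j(\cdot)$, so (4) gives $b_{j+1}\ge q^2b_j$ at every step. At a far step,
$$1-u_j(y_j)\ge1-\|z_j(y_j)\|\ge b_j/2,$$
and thus $b_{j+1}\ge q^2(1+\eta/n)b_j$. Since $b_J\le1$, the number $\ell$ of far steps satisfies $(1+\eta/n)^\ell\le q^{-2k}/(\eta h)$. Therefore $\ell=O(n\log(1/h))=o(k)$. If $J=k$, we would have $T_J=\ell<\eta k$, which is impossible. So $T_J=\lceil\eta k\rceil$.

Finally, (9) and (10) give $u_j(y_j)\ge q^k\vartheta h/2$. So eventually $v_j\ge\vartheta h/4$ for all $j<J$, and
$$\sum_{j<J}\Delta_j\ge\frac{\vartheta h}8\sum_{T=\lceil\eta k\rceil}^{k-1}\frac1T=\frac{\vartheta h}{8}\Big(\log\frac1\eta+o(1)\Big).$$
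By (8), this eventually exceeds $3h/8$. By (11), it is at most $(\frac13+o(1))h$, a contradiction. Q.E.D.

## 4. Slow trajectories

The first example covers $k\gtrsim n^2$. Cuts along the coordinate axes are an old source of examples for the method (see the survey [2]). The point here is the factor in front of $r^k$.

**Theorem 4.1:** Number the coordinates $0,\dots,n-1$, and let $f(x)=\max_i|x_i|$ and $\zeta=1/((n+1)(1+c_n))$. Let $E_0$ be the axis-parallel ellipsoid with center $(\zeta r^i)_i$ and semi-axes $(rq)^i$. Then $0\in E_0$, $f(x^{(j)})=\zeta r^j$ for all $j$, and
$$\frac{e_k}{\varepsilon^*(E_0)}\ge\frac{r^k}{2n+3}.$$
If $k\ge n$, then also $V[L_k]\ge(7\sqrt n)^{-n}V[E_k]$.

**Proof:** We claim that at step $j$, for $0\le i<n$, coordinate $(j+i)\bmod n$ of the center has absolute value $\zeta r^{j+i}$, and the corresponding semi-axis is $r^{j+i}q^i$. This is true for $j=0$.

If it is true for $j$, the subgradient points along coordinate $j\bmod n$. That coordinate moves through zero by $r^j/(n+1)=\zeta r^j(1+c_n)$, and so ends with absolute value $\zeta r^{j+n}$. Its semi-axis is multiplied by $n/(n+1)=r^nq^{n-1}$, and the others by $1/q$. This proves the claim, and hence $f(x^{(j)})=\zeta r^j$.

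Since $q^{2n}\ge1/2$ and $c_n^2\ge1/2$,
$$4\zeta^2\sum_{i<n}q^{-2i}\le8n\zeta^2<1 .$$
So $E_0$ contains the box $\{|x_i|\le\zeta r^i\text{ for all }i\}$, and in particular the origin. Also $\varepsilon^*(E_0)=1+\zeta$, which gives $e_k/\varepsilon^*(E_0)=r^{k-1}/(1+1/\zeta)\ge r^k/(2n+3)$.

If $k\ge n$, then by (3) the set $L_k$ contains the cube $\{f\le\zeta r^k\}$, whose volume is at least $(n+1)^{-n}c_n^k$. On the other hand, $V[E_k]\le\omega_nc_n^k\le(2\pi e/n)^{n/2}c_n^k$. The last assertion follows. Q.E.D.

For $k\ll n^2$ we make the center zigzag down a gently sloping valley. The cuts come in pairs, and the second cut of each pair restores the directions of the axes.

**Lemma 4.2:** Let $0<\tau<1$, $C=(1+\tau^2)^{-1/2}$, $S=\tau C$, $\beta=2/(n-1)$, and
$$\lambda=\frac{1+\beta S^2}{1+\beta C^2},\qquad P=1+\beta C^2(1+1/\lambda),\qquad Q=1+\beta S^2(1+\lambda).$$
Starting from the unit ball, make two steps with normals $(1,\tau)$ and $(-1,\lambda\tau)$ in a coordinate plane $(\xi,t)$. The center moves in that plane, first by $-(C,S)/(n+1)$ and then by $(C\sqrt\lambda,-S/\sqrt\lambda)/(q(n+1))$. The final ellipsoid is axis-parallel. Its semi-axes are $q^{-2}P^{-1/2}$ along $\xi$, $q^{-2}Q^{-1/2}$ along $t$, and $q^{-2}$ along the other coordinates.

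**Proof:** In terms of $G=A^TA$, a step (1) with normal $a$ reads
$$x_+=x-\frac{G^{-1}a}{(n+1)(a,G^{-1}a)^{1/2}},\qquad G_+=q^2\Big(G+\beta\frac{aa^T}{(a,G^{-1}a)}\Big).$$
With $p=(C,S)$, the first step has the stated displacement and gives $G=q^2(I+\beta pp^T)$.

Scale the second normal to $g=(-C/\sqrt\lambda,S\sqrt\lambda)$, and let $g'=(-C\sqrt\lambda,S/\sqrt\lambda)$. Each component of the equation $(I+\beta pp^T)g'=g$ reduces to $\lambda(1+\beta C^2)=1+\beta S^2$, so the equation holds. Also $(g,g')=1$. The second displacement is therefore $-g'/(q(n+1))$, and the final matrix is $q^4(I+\beta pp^T+\beta gg^T)$. The off-diagonal entries of $pp^T$ and $gg^T$ cancel, leaving the stated diagonal. Q.E.D.

**Theorem 4.3:** Let $k/n\to\infty$ and $k/n^2\to0$. There exist

i) a piecewise linear convex function $f$ with Lipschitz constant at most $1+o(1)$,

ii) an axis-parallel ellipsoid $E_0$ which meets $S^*$ and has semi-axes at most 1, and

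iii) a choice of subgradients,

such that $\varepsilon^*(E_0)\le1+o(1)$ and $e_k\ge(\frac14-o(1))\,n/k$.

**Proof:** We first prescribe the cuts, and then construct a function which produces them.

*Parameters.* Put
$$\tau=\frac n{2k},\qquad K=\lceil k/2\rceil,\qquad m=\min(n-1,\lfloor\tau^{-3/2}\rfloor).$$
Then $\tau\to0$, $n\tau\to\infty$, $m\tau\to\infty$ and $m\tau^2\to0$. The quantities of Lemma 4.2 satisfy
$$\lambda=1-\frac{2+o(1)}n,\qquad\log P=\frac{4+o(1)}n,\qquad\log Q=\frac{(4+o(1))\tau^2}n .$$
Define
$$\alpha=q^{-2}P^{-1/(2m)},\qquad\mu=q^{-2}Q^{-1/2},\qquad\Delta=\frac{C(1-\sqrt\lambda/q)}{n+1}=\frac{1+o(1)}{n^2}.$$
Eventually $Q^m\le P$, that is, $\alpha\le\mu$. The numbers $k/n^2$, $k/(mn)$ and $k\tau^2/n$ all tend to zero. Hence $\alpha^l$ and $\mu^l$ are $1+o(1)$, uniformly for $0\le l\le K+m$. For these $l$ put
$$\theta_l=\tau(\alpha/\mu)^l,\qquad v_l=-\Delta\,\frac{\sum_{0\le i<l}\alpha^i}{\sum_{0\le i<m}\alpha^i}.$$
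The $\theta_l$ are nonincreasing and equal to $(1+o(1))\tau$. The $v_l$ are decreasing, with $v_{l+m}=v_l-\Delta\alpha^l$ and $|v_l|=O(k/(mn^2))=o(1/n)$.

*The cuts.* Name $m+1$ of the coordinates $t,\xi_0,\dots,\xi_{m-1}$, and read the indices of $\xi$ modulo $m$. The center of $E_0$ has $\xi_i=v_i$ and all other coordinates zero. Its semi-axis along $\xi_i$ is $(\alpha q^2)^i\le1$, and its other semi-axes are 1.

At steps $2l$ and $2l+1$, for $l<K$, use the normals $(1,\theta_l)$ and $(-1,\lambda\theta_l)$ in the plane $(\xi_l,t)$. We claim that $E_{2l}$ is axis-parallel, and that:

- its semi-axis along $t$ is $\mu^l$;
- for $0\le i<m$, its semi-axis along $\xi_{l+i}$ is $\alpha^{l+i}q^{2i}$, and its center has $\xi_{l+i}=v_{l+i}$.

Assume this for $l$, and scale $E_{2l}$ to a unit ball. The two normals become positive multiples of $(1,\tau)$ and $(-1,\lambda\tau)$, so Lemma 4.2 applies. The coordinate $\xi_l$ of the center becomes $v_l-\Delta\alpha^l=v_{l+m}$. Its semi-axis becomes $\alpha^lq^{-2}P^{-1/2}=\alpha^{l+m}q^{2(m-1)}$. The semi-axis along $t$ is multiplied by $\mu$, and the others by $q^{-2}$. This proves the claim for $l+1$.

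Lemma 4.2 also shows that at step $2l+1$
$$\xi_l=v_l-\frac{\alpha^lC}{n+1}=-\frac{1+o(1)}n,$$
while the other $\xi_i$ are as at step $2l$. The $t$-coordinate $t_j$ of $x^{(j)}$ decreases by $(1+o(1))\tau/n$ at each step. Thus $t_j\ge-\frac12-o(1)$ for $j\le2K$.

*The function.* Let $F$ be the continuous piecewise linear function with $F(0)=0$ and slope $\theta_l$ on $[t_{2l+2},t_{2l}]$ for $l<K$, its first and last pieces being extended to infinity. It is convex because the $\theta_l$ are nonincreasing and the $t_j$ are decreasing. Put
$$f_0=\max\Big\{F(t)+\max_i\xi_i,\ \ \lambda F(t)-\min_i\xi_i-\frac1{2n}\Big\}.$$
This function is convex, with Lipschitz constant at most $\sqrt{1+\tau^2}$. For $|t|\le1$ we have $(1-\lambda)F(t)=o(1/n)$.

At step $2l$ the first expression is $F(t)+o(1/n)$, the second is $F(t)-1/(2n)+o(1/n)$, and $\xi_l$ is the largest $\xi_i$. At step $2l+1$ the first expression is at most $F(t)$, the second is $F(t)+1/(2n)+o(1/n)$, and $\xi_l$ is the smallest $\xi_i$. In both cases $\theta_l\in\partial F(t)$, so the prescribed normal is a subgradient of $f_0$.

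Let $y\in E_0$ be obtained from $x^{(0)}$ by setting $t=-1$. For $j<k$,
$$f_0(x^{(j)})-f_0(y)=F(t_j)-F(-1)+O(1/n)\ge\Big(\frac12-o(1)\Big)\tau=\Big(\frac14-o(1)\Big)\frac nk>0 .$$
Take $f=\max\{f_0,f_0(y)\}$. Then $y\in S^*$, the prescribed normals of the first $k$ steps are subgradients of $f$, and $e_k$ satisfies the stated bound. On $E_0$ one has $|t|\le1$ and $|\xi_i|\le1+o(1)$, so $\varepsilon^*(E_0)\le1+o(1)$. Q.E.D.

## References

1. Ball, K., "Volume Ratios and a Reverse Isoperimetric Inequality," Journal of the London Mathematical Society (2) 44 (1991) 351–359.

2. Bland, R.G., Goldfarb, D. and Todd, M.J., "The Ellipsoid Method: A Survey," Operations Research 29 (1981) 1039–1091.

3. Burrell, B.P. and Todd, M.J., "The Ellipsoid Method Generates Dual Variables," Mathematics of Operations Research 10 (1985) 688–700.

4. Duchi, J., Hazan, E. and Singer, Y., "Adaptive Subgradient Methods for Online Learning and Stochastic Optimization," Journal of Machine Learning Research 12 (2011) 2121–2159.

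5. Gasnikov, A.V., et al., "How to Look Inside the Black Box: A Survey of Yu. E. Nesterov's Contributions," arXiv:2611.07114 (2026).

6. Goffin, J.-L., "Convergence Rates of the Ellipsoid Method on General Convex Functions," Technical Report SOL 81-3, Stanford University (1981); Mathematics of Operations Research 8 (1983) 135–150. Theorem numbers refer to the report.

7. Jiang, H., Lee, Y.T., Song, Z. and Wong, S.C., "An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications," Proceedings of STOC 2020, 944–953.

8. Khachiyan, L.G., "A Polynomial Algorithm in Linear Programming," Soviet Mathematics Doklady 20 (1979) 191–194.

9. Levin, A.Y., "On an Algorithm for the Minimization of Convex Functions," Soviet Mathematics Doklady 6 (1965) 286–290.

10. Obozov, M. and Gasnikov, A., "Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration," arXiv:2612.37288 (2026).

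11. Rodomanov, A. and Nesterov, Y., "Subgradient Ellipsoid Method for Nonsmooth Convex Problems," Mathematical Programming 199 (2023) 305–341. Lemma numbers refer to arXiv:2106.13340.

12. Shor, N.Z., "Cut-off Method with Space Extension in Convex Programming Problems," Cybernetics 13 (1977) 94–96.

13. Vaidya, P.M., "A New Algorithm for Minimizing Convex Functions over Convex Sets," Mathematical Programming 73 (1996) 291–341.

14. Yudin, D.B. and Nemirovskii, A.S., "Informational Complexity and Effective Methods for the Solution of Convex Extremal Problems," Ekonomika i Matematicheskie Metody 12 (1976) 357–369.

15. Zamani, M. and Glineur, F., "Exact Convergence Rate of the Last Iterate in Subgradient Methods," arXiv:2307.11134 (2023).
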